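# A Short Proof of Polynomial Preference Elicitation with Value Queries for a Union of Valuation Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An auctioneer who elicits preferences by value queries may know that a bidder's valuation is structured without knowing which structure it has. Santi, Conitzer and Sandholm addressed this problem for five classes of valuations. Their theorem states that the union of these classes can be elicited in polynomial time with $O(m(m+t))$ queries, where $m$ is the number of items and $t$ bounds the number of terms of a toolbox valuation. Their proof treats each of the ten pairs of classes separately. We give a short, self-contained proof that replaces these ten arguments by two tests, one resting on an inequality and the other on an identity. The resulting algorithm asks fewer than $m(m+t)$ queries. We also show that interval valuations can be elicited in polynomial time when the order of the items is hidden, a case those authors left open.

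## 1 Introduction

In a combinatorial auction, a bidder attaches a value to every bundle of the $m$ items on sale. Reporting all $2^m$ values is impractical, so the auctioneer may instead ask *value queries*, each of which reveals the value of one bundle. For several structured classes of valuations, polynomially many answers determine all the others. The usual algorithms, however, must be told which class they are dealing with.

### 1.1 Elicitation when the class is unknown

Zinkevich, Blum and Sandholm [6] gave elicitation algorithms for read-once formulas and for toolbox valuations. Santi, Conitzer and Sandholm [4] added further classes and studied unions. If only queries are counted, closure under union has a direct proof [4, Theorem 5]: elicit one candidate for each class, then query a bundle on which the candidates disagree. Finding that bundle can be NP-hard [4, Theorem 7].

The main algorithmic theorem of [4], Theorem 18, achieves polynomial *time* for the class

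$$\mathbf U=\mathbf{RO_{+M}}\cup\mathbf{G_2}\cup\mathbf{Tool_t}\cup\mathbf{Tool_{-t}}\cup\mathbf{INT},$$

whose five parts are defined in Section 3. The proof consists of ten theorems on pairs of classes (Theorems 8–17) and a case analysis that combines them. It also imports two algorithms from [6]. We know of no simpler proof in the later literature.

More recent algorithms learn set functions that are sparse polynomials, provided that certain sums of coefficients do not cancel [2, 5]. They do not cover $\mathbf U$. The coefficients of an interval valuation can cancel, and a read-once formula can have $2^m-1$ non-zero coefficients.

### 1.2 Our contribution

- We prove the guarantee of [4, Theorem 18], under the same hypotheses, with a four-step algorithm (Theorem 1). The proof occupies Sections 3 and 4 and relies on no outside result.

- Two observations replace the pairwise analysis. First, a SUM/MAX formula minus its quadratic part is monotone (Lemma 1(ii)). Second, the bundles that omit a single item reveal whether a toolbox valuation has a term on three or more items that is not an interval (Lemma 3(ii)). The other ingredients are known, and are credited and reproved where they appear.

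- Section 5 is not needed for the main proof. It recalls the general union theorem and removes the hypothesis on the order of the items, at the price of a larger polynomial.

## 2 Preliminaries

Let $I$ be the set of items, with $|I|=m\ge2$. A *valuation* is a function $f:2^I\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$. We write $a$, $ab$, $S+a$ and $S-a$ for $\{a\}$, $\{a,b\}$, $S\cup\{a\}$ and $S\setminus\{a\}$. To *elicit* $f$ is to determine it exactly by value queries. Our polynomial-time algorithms output an explicit formula or polynomial for $f$. Arithmetic operations and comparisons have unit cost.

The *weights* $w(T)$ of $f$, called its hypercube representation in [4], are defined recursively by

$$f(S)=\sum_{T\subseteq S}w(T). \tag{1}$$

A *minterm* is a bundle of non-zero weight. A bundle is *large* if it has at least three items. Throughout, we split $f=g+r$, where

$$g(S)=\sum_{T\subseteq S,\ |T|\le2}w(T),\qquad r(S)=\sum_{T\subseteq S,\ T\text{ large}}w(T).$$

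Querying the singletons and pairs determines the quadratic part $g$. After that, a query to $f$ is also a query to the remainder $r$.

## 3 Classes of valuations

### 3.1 Read-once formulas

A valuation is in $\mathbf{RO_{+M}}$ if it is computed by a rooted tree of SUM and MAX gates whose leaves are distinct items. On a bundle $S$, leaf $a$ outputs a fixed non-negative number if $a\in S$, and $0$ otherwise. This number is necessarily $f(a)$.

Part (i) of the next lemma is due to [6]. We prove it by the standard decomposition of cographs [1]. Part (ii) is in the spirit of the Bonferroni inequalities.

**Lemma 1.** *Let $f\in\mathbf{RO_{+M}}$.*

*(i) A formula for $f$ can be computed from $g$ in polynomial time.*

*(ii) The remainder $r$ is monotone. Moreover, either $r=0$, or $r(I)>0$ and some $w(ab)$ is negative.*

*Proof.* Items of value $0$ affect neither $f$ nor $g$, so we discard them. The weight $w(ab)$ is $0$ if the lowest common ancestor of $a$ and $b$ is a SUM gate, and is $-\min\{f(a),f(b)\}$ if it is a MAX gate. Join $a$ and $b$ by an edge when $w(ab)<0$. Then

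$$f(S)=\max\Big\{\sum_{a\in A}f(a)\ :\ A\subseteq S\text{ contains no edge}\Big\}. \tag{2}$$

This follows by induction on the tree. Below a SUM gate, edge-free sets from different inputs can be combined freely. Below a MAX gate, an edge-free set lies within a single input.

(i) Every set $X$ of at least two items splits into two non-empty parts with either no edges or all edges between them: take the lowest gate above all of $X$, and separate the items of $X$ under one input from the rest. We can find such a split from the connected components of the graph on $X$ or of its complement. By (2), the restriction of $f$ to $X$ is the SUM (no edges) or the MAX (all edges) of its restrictions to the two parts. Recursing from $X=I$ gives a formula after fewer than $m$ splits.

(ii) Let $a\notin S$, let $N$ be the set of neighbors of $a$ in $S$, and let $A$ attain the maximum in (2). Both $A$ and $(A\setminus N)+a$ are edge-free subsets of $S+a$. Hence

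$$
\begin{aligned}
f(S+a)-f(S)&\ \ge\ f(a)-\min\Big\{f(a),\sum_{b\in N}f(b)\Big\}\\
&\ \ge\ f(a)-\sum_{b\in N}\min\{f(a),f(b)\}\ =\ g(S+a)-g(S).
\end{aligned}
$$

So $r$ is monotone. If $r\ne0$, then $r(I)>0$ because $r(\emptyset)=0$. There is then also an edge, since otherwise (2) would make $f$ additive. □

### 3.2 2-wise dependent and toolbox valuations

The next three classes are defined by their weights.

- $\mathbf{G_2}$: there is no large minterm, that is, $r=0$.
- $\mathbf{Tool_t}$: there are at most $t$ minterms, all of positive weight.
- $\mathbf{Tool_{-t}}$: there are at most $t$ minterms, and those that are not singletons have negative weight.

Here $t$ is polynomial in $m$. We call $f$ *one-signed* if the weights of its large minterms all have the same sign. Every valuation in these three classes is one-signed. The following procedure is that of [6]; see also [4, Theorem 1].

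**Lemma 2.** *Let $f$ be one-signed, with $s$ large minterms. Given $g$ and $f(I)$, these minterms and their weights can be found with $ms$ queries, in time polynomial in $m$ and $s$.*

*Proof.* Let $r'$ be $r$ minus the terms found so far. Since nothing cancels, $r'(S)\neq0$ exactly when $S$ contains a large minterm not yet found. If $r'(I)=0$, stop. Otherwise set $S=I$ and scan the items once, deleting $a$ from $S$ whenever $r'(S-a)\ne0$.

The final $S$ contains a large minterm not yet found. Any such minterm equals $S$, because an item outside it would have been deleted. Thus $m$ queries yield a new minterm $S$ and its weight $r'(S)$. Repeat. □

### 3.3 Interval valuations

A valuation is in $\mathbf{INT}$ if it is super-additive on disjoint bundles and all its minterms are intervals of some linear order on $I$. Super-additivity gives $w(ab)\ge0$, but large minterms may have either sign.

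Theorem 18 of [4] inherits from Theorems 11–14 there the following *order hypothesis*: for valuations in $\mathbf{INT}$, either

(a) the order is given to the elicitor, or

(b) $w(ab)>0$ exactly when $a$ and $b$ are adjacent in the order.

Now let $f$ be any valuation, and number the items $1,\dots,m$ in any order. For a large bundle $T$, let $\overline T=[\min T,\max T]$. Moving the weight of each large $T$ to $\overline T$ turns $r$ into

$$h(S)=\sum_{T\text{ large},\ \overline T\subseteq S}w(T).$$

This transfer of weights appears in the proof of [4, Theorem 12], and is an instance of Möbius inversion under a closure operator [3].

**Lemma 3.** *(i) The weights of $h$ can be computed in polynomial time from the values of $r$ on intervals.*

*(ii) If every large minterm of $f$ is an interval, then $r=h$. If some large minterm is not an interval and $f$ is one-signed, then $r(I-a)\ne h(I-a)$ for some item $a$.*

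*Proof.* (i) Only large intervals carry weight in $h$. The weight of $[i,j]$ is the sum of $w(T)$ over the large $T\subseteq[i,j]$ that contain both $i$ and $j$. This sum equals

$$r([i,j])-r([i+1,j])-r([i,j-1])+r([i+1,j-1]).$$

(ii) In the first case no weight moves. In the second, choose a large minterm $T_0\neq\overline{T_0}$ and an item $a\in\overline{T_0}\setminus T_0$. Then

$$r(I-a)-h(I-a)=\sum_{T\text{ large},\ a\in\overline T\setminus T}w(T).$$

The sum includes $w(T_0)\ne0$ and has no term of the opposite sign. □

## 4 Generalized preference elicitation

The algorithm is shown in Figure 1. It is told neither the class of $f$ nor the value of $t$.

> 1. Query all singletons, all pairs, and $I$. Compute $g$ and $r(I)$.
> 2. If $r(I)>0$ and some $w(ab)<0$, return the formula of Lemma 1.
> 3. Use the given order of the items, if there is one. Otherwise, if the pairs of positive weight form a path through all items, order the items along it. Failing that, use any order. Query all intervals and all bundles $I-a$, and compute $h$. If $r(I-a)=h(I-a)$ for every $a$, return $g+h$.
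> 4. Find $r$ by Lemma 2, and return $g+r$.

*Figure 1: The elicitation algorithm for $\mathbf U$.*

**Theorem 1.** *Under the order hypothesis, the algorithm of Figure 1 elicits every valuation in $\mathbf{RO_{+M}}\cup\mathbf{G_2}\cup\mathbf{Tool_t}\cup\mathbf{Tool_{-t}}\cup\mathbf{INT}$ in polynomial time, with fewer than $m(m+t)$ value queries.*

*Proof.* Suppose the test in step 2 succeeds. The inequality $r(I)>0$ excludes $\mathbf{G_2}$ and $\mathbf{Tool_{-t}}$, and the negative pair excludes $\mathbf{Tool_t}$ and $\mathbf{INT}$. So $f\in\mathbf{RO_{+M}}$, and the output is correct by Lemma 1(i).

Suppose the test fails. If $f\in\mathbf{RO_{+M}}$, then $f\in\mathbf{G_2}$ by Lemma 1(ii). So $f$ belongs to one of the other four classes.

If every large minterm is an interval of the chosen order, then $r=h$ and step 3 returns $f$. This covers $\mathbf{G_2}$. It also covers $\mathbf{INT}$, for which the chosen order is correct up to reversal. In the remaining case, $f$ lies in $\mathbf{Tool_t}\cup\mathbf{Tool_{-t}}$ and has a large minterm that is not an interval. By Lemma 3(ii) the algorithm reaches step 4, and by Lemma 2 it returns $f$.

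Steps 1–3 query $m(m+1)/2$ singletons and pairs, $(m-1)(m-2)/2$ large intervals, and at most $m-2$ further bundles $I-a$. This makes at most $m^2-1$ queries. Step 4 adds at most $mt$. By the three lemmas, every step takes polynomial time. □

**Remark.** Step 2 also repairs the original argument. The proofs of [4, Theorems 8 and 17] separate $\mathbf{RO_{+M}}$ from $\mathbf{G_2}$ and from $\mathbf{Tool_{-t}}$ by a query on three items, which is not always enough. Writing $x_a$ for the indicator of $a\in S$, take

$$f=\max\{2x_a+2x_b+2x_c,\ 5x_d\}.$$

Its quadratic part $g$ is a valuation in $\mathbf{G_2}\cap\mathbf{Tool_{-7}}$. The two agree on every bundle of at most three items, yet $f(abcd)=6$ and $g(abcd)=5$.

## 5 Elicitation without the order hypothesis

We begin with the general union theorem. Its first assertion is [4, Theorem 5], and the proof is theirs with the intermediate consistency checks omitted.

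**Theorem 2.** *If $\mathbf{C_1}$ and $\mathbf{C_2}$ can be elicited with $p_1(m)$ and $p_2(m)$ queries, then $\mathbf{C_1}\cup\mathbf{C_2}$ can be elicited with $p_1(m)+p_2(m)+1$ queries. If both algorithms list the minterms and their weights within given polynomial time bounds, the union can be elicited in polynomial time.*

*Proof.* Run both algorithms. If one would exceed its bound, or receives an answer for which it has no instruction, stop it and take its output to be the zero function. At least one of the two outputs is $f$. If they differ, one query on a bundle where they differ tells which.

For two lists of weights, take an inclusion-minimal bundle on which the weights differ. By (1), the two functions differ on that bundle. □

The complexity of eliciting $\mathbf{INT}$ without the order hypothesis is left open in [4, Section 3.5, scenario c]. The next theorem finds the minterms without finding the order.

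**Theorem 3.** *If all minterms of $f$ are intervals of an unknown linear order, they can be listed with their weights in polynomial time, using $O(m^5)$ queries.*

*Proof.* Query every bundle that omits at most five items. For each item $z$ and each $X$ with $|X|\le4$, inclusion–exclusion then gives

$$u(X,z):=\sum_{T\supseteq X,\ z\notin T}w(T)=\sum_{Y\subseteq X}(-1)^{|Y|}f\big((I-z)\setminus Y\big).$$

For items $x,y$, not necessarily distinct, compute

$$K(x,y)=\{z\in I:\ u(\{x,y,a,b\},z)=0\text{ for all }a,b\in I\}.$$

We claim that a minterm $T$ with endpoints $x,y$ equals $K(x,y)$. If $z\in T$, every minterm containing $x$ and $y$ contains $z$, so $z\in K(x,y)$. If $z\notin T$, let $T'$ be maximal among the minterms that contain $T$ and avoid $z$, and let $a,b$ be its endpoints. Then $T'$ is the only minterm that contains $\{x,y,a,b\}$ and avoids $z$. Hence $u(\{x,y,a,b\},z)=w(T')\ne0$, and $z\notin K(x,y)$.

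Thus the at most $m^2$ bundles $K(x,y)$ include every minterm. Query them, and compute their weights from (1) in order of increasing size. □

**Corollary 1.** *Given $t$, the class $\mathbf U$ can be elicited in polynomial time with $O(m^5+mt)$ queries, without the order hypothesis.*

*Proof.* Steps 1 and 2 of Figure 1, and their analysis, do not use the order. If they do not return $f$, then $f$ lies in $\mathbf{G_2}\cup\mathbf{Tool_t}\cup\mathbf{Tool_{-t}}$ or in $\mathbf{INT}$. Apply Theorem 2 to the algorithms of Lemma 2 and Theorem 3. □

## 6 Conclusions and future research

The five classes of [4] need not be compared in pairs. The signs of $r(I)$ and of the pair weights isolate the read-once formulas that are not quadratic. The bundles $I-a$ then decide whether interpolation on intervals has already recovered the valuation. If it has not, the large weights share a sign and can be found greedily.

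We have not tried to optimize the exponent in Theorem 3. It remains to determine whether $O(m(m+t))$ queries suffice for $\mathbf U$ when the order is hidden.
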